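# DNF Queries by Random Pruning: A Short Proof of the Reduction to Marginal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dworkin, Kearns and Xia showed that approximate marginal inference on a distribution is enough to approximate the probability of any formula in disjunctive normal form (DNF). We give a short, self-contained proof of this reduction. It prunes the tree of partial assignments at random, guided by the most probable term, and counts the surviving leaves. One inequality bounds both the running time and the variance. The proof needs no conditional sampler, no correction for overlapping terms and no Chernoff bound, and oracle errors do not accumulate. It also covers threshold DNFs, on polytrees as well as trees.

## 1 Introduction

Marginal inference computes the probability of a conjunction of literals. The central result of Dworkin, Kearns and Xia (2014), henceforth DKX, is that an efficient multiplicative approximation for conjunctions yields one for every DNF formula, whatever the distribution. This reduction is their Theorem 2, and it is the theorem we reprove.

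Their proof follows the Karp-Luby-Madras (KLM) scheme. It selects a random term, samples an assignment conditioned on that term, and discards the sample if it satisfies an earlier term. The estimator and the sampler are analyzed separately, in their Theorem 1 and Lemma 1. For an inexact oracle, the sampler also needs a repair and an analysis of the error that builds up over the $n$ variables (see the appendix).

We instead score each partial assignment by the *largest* probability that it holds together with a term. We explore the tree of partial assignments, entering each child independently with probability equal to its score divided by its parent's. Two things then take care of themselves:

1. **Overlap.** The score of a complete assignment is its probability if it satisfies the formula, and zero otherwise. The number of terms it satisfies is irrelevant.
2. **Oracle error.** The probabilities of entering the two children need not sum to one. The ratios along a path therefore telescope exactly, even when the scores are inexact.

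What remains is a short second moment calculation. Table 1 compares the ingredients with those of the two earlier routes to the theorem that we know.

| | KLM route (DKX, repaired) | Sinclair-Jerrum route | **This paper** |
|---|---|---|---|
| Sampler to build and analyze | sequential, for each term | Markov chain with a mixing bound | **none** |
| From samples to an estimate | term selection and overlap correction | sampling-to-counting reduction | **count the leaves** |
| Oracle error | compounds over $n$ steps | absorbed in the mixing time | **cancels** |
| Main estimate | Chernoff bound | conductance | **second moment** |

Table 1: Ingredients of three proofs of the reduction.

The simplification costs a larger polynomial running time, which we quantify in Section 4. The saving is greatest for an inexact oracle, the general case of the theorem. For an exact oracle the KLM route is also short, and the gain is mainly in the number of components.

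Our argument bypasses Theorem 1 of DKX, which analyzes their particular estimator. For completeness the appendix proves that statement too, by a condensed form of the KLM argument for which we claim no novelty.

### 1.1 Related Work

The simplest earlier proof we know is that of DKX, which builds on Karp, Luby and Madras (1989), with its sampler repaired in the manner of Jerrum, Valiant and Vazirani (1986). Later algorithms for unions of sets, such as those of Meel, Vinodchandran and Chakraborty (2021) and Burkhardt, Harris and Schmitt (2026), still sample from individual terms and then account for overlaps.

The closest idea is due to Sinclair and Jerrum (1989). They showed that for self-reducible problems, estimates within a polynomial factor can be boosted to arbitrary accuracy. The most probable term is such an estimate, so their principle explains why our scores should suffice. Their proof uses a rapidly mixing walk on the tree, as does the recent weighted version of Liu and Yin (2026, Proposition 2.1). We replace the walk by independent coin flips.

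Our tools are classical. Estimating a tree by random exploration goes back to Knuth (1975), and Purdom (1978) allowed the exploration to follow several children. Tying survival to a ratio of importance scores is the splitting and Russian roulette method of Monte Carlo simulation. Grouping pairs of leaves by their last common ancestor is the usual second moment argument for percolation on trees (Lyons, 1992). Vatsa and Eiers (2026) bound a second moment by planting one solution, much as we do, although their estimator retains the KLM overlap correction. Our contribution is to combine pruning with the maximum over terms, which gives a direct proof that we have not seen elsewhere.

## 2 Preliminaries

Let $P$ be a distribution on the assignments $V=\{0,1\}^n$ to variables $x_1,\dots,x_n$. A query is a disjunction $F=T_1\vee\dots\vee T_k$ of events called *terms*. In a *DNF*, each term is a conjunction of literals. In a *threshold DNF*, each term gives integer weights to its literals, and holds when the satisfied literals reach a given total weight.

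We arrange the binary strings of length at most $n$ in a tree. The root is the empty string $\varnothing$, the children of $u$ are $u0$ and $u1$, and the leaves are the elements of $V$. A node $u$ of depth $d$ also denotes the conjunction $x_1=u_1,\dots,x_d=u_d$. Every node counts as its own descendant.

We write $a\in(1\pm\epsilon)b$ for $(1-\epsilon)b\le a\le(1+\epsilon)b$. The parameters satisfy $\alpha,\delta\in(0,1)$ and $0\le\epsilon\le 1/2$. The upper limit on $\epsilon$ loses nothing, since decreasing $\epsilon$ strengthens the conclusions below. Following DKX, *efficient* means polynomial time in the sizes of $P$ and $F$ and in $1/\alpha$, $1/\epsilon$ and $1/\delta$. The case $\epsilon=0$ means exact inference, and $1/\epsilon$ is then omitted. Like DKX, we allow coin flips with any computed bias.

## 3 General Algorithm

In this section the terms are arbitrary events, accessed through a single subroutine.

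**Definition 1 (Subroutine).** Given a term $T_i$ and a node $u$, PrefixProb efficiently returns a number $\hat P(T_i\wedge u)\in(1\pm\epsilon)P(T_i\wedge u)$.

As with the oracle of DKX, the guarantee holds on every call. We may therefore make the subroutine deterministic by fixing any random bits it uses.

Define the *score* $g$ from the root downward. For a child $w$ of $u$,

$$
g(\varnothing)=\max_i \hat P(T_i),\qquad g(w)=\min\Big\{g(u),\ \max_i\hat P(T_i\wedge w)\Big\}.
$$

The minimum only ensures that $g(w)/g(u)\le1$. Algorithm 1 computes scores as it needs them, using at most $2k$ subroutine calls per visited node.

**Algorithm 1** Random Pruning

```
procedure Visit(u)
    if u is a leaf then return 1
    keep each child w of u independently with probability g(w)/g(u)
    return the sum of Visit(w) over the kept children

procedure RandomPruning(α, ε, δ, P, F)
    if g(∅) = 0 then return 0
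    ρ ← (1+ε)/(1−ε);   K ← (n+1)ρk;   L ← ⌈2ρK/(α²δ)⌉
    run Visit(∅) independently L times
        (stop and return 0 if the total number of visits exceeds 2LK/δ)
    return g(∅) × (average of the L results)
```

**Theorem 1.** *Given the subroutine of Definition 1, Random Pruning is efficient, and with probability at least $1-\delta$ its output $\hat P(F)$ satisfies*

$$
(1-\alpha)(1-\epsilon)P(F)\le\hat P(F)\le(1+\alpha)(1+\epsilon)P(F). \tag{1}
$$

*Proof.* Efficiency follows from the limit on visits, since $\rho\le3$.

Let $f(u)=\max_iP(T_i\wedge u)$. Then $f(u)\le P(F\wedge u)\le kf(u)$. At a leaf $v$ we have $f(v)=P(F\wedge v)$, since both sides equal $P(v)$ if $v$ satisfies some term and both vanish otherwise. Because $f$ never increases from parent to child, induction on depth gives $g(u)\in(1\pm\epsilon)f(u)$ at every node. In particular $g(\varnothing)=0$ implies $P(F)=0$, so assume $g(\varnothing)>0$.

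Consider one run of Visit$(\varnothing)$ with no limit on visits, and let $N$ be the number of leaves it visits. Given that $u$ is visited, a descendant $w$ is visited with probability $g(w)/g(u)$, because the ratios on the path telescope. Hence

$$
g(\varnothing)\,\mathrm E[N]=\sum_{v\in V}g(v)\in(1\pm\epsilon)P(F). \tag{2}
$$

Since $g(\varnothing)\le(1+\epsilon)P(F)$, this also gives $\mathrm E[N]\ge1/\rho$.

The descendants $w$ of $u$ at any one depth partition the event $u$. Summing over them, whenever $g(u)>0$,

$$
\sum_w\frac{g(w)}{g(u)}\le\frac{(1+\epsilon)P(F\wedge u)}{(1-\epsilon)f(u)}\le\rho k. \tag{3}
$$

We use (3) twice. First, take $u=\varnothing$ and sum over the $n+1$ depths. This shows that a run visits at most $K$ nodes in expectation.

Second, condition on a leaf $v$ being visited. This fixes only the coins on the path to $v$. So a leaf $v'$ whose longest common prefix with $v$ is $u$ is now visited with probability $g(v')/g(u)$. There are $n+1$ choices of $u$, and (3) gives $\mathrm E[N\mid v\text{ visited}]\le K$. Therefore

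$$
\mathrm E[N^2]=\sum_{v:\,g(v)>0}\Pr[v\text{ visited}]\;\mathrm E[N\mid v\text{ visited}]\le K\,\mathrm E[N]\le\rho K\,\mathrm E[N]^2.
$$

By Chebyshev's inequality, the average of $L$ unlimited runs falls outside $(1\pm\alpha)\mathrm E[N]$ with probability at most $\rho K/(\alpha^2L)\le\delta/2$. By Markov's inequality, these runs make more than $2LK/\delta$ visits with probability at most $\delta/2$. If neither event occurs, (2) yields (1). □

## 4 DNF Formulas

Suppose that marginal inference on $P$ is efficient. That is, an oracle efficiently approximates the probability of any conjunction of literals within a factor $1\pm\epsilon$.

**PrefixProb Subroutine.** For a DNF term $T_i$, the event $T_i\wedge u$ is a conjunction of literals. Return 0 if it is contradictory, and the oracle's answer otherwise.

Theorem 1 now gives the reduction of DKX.

**Theorem 2.** *If marginal inference on $P$ is efficient, then for every DNF $F$ and all $\alpha,\epsilon,\delta$, an efficient algorithm returns an estimate satisfying (1) with probability at least $1-\delta$. If exact marginal inference is efficient, one may take $\epsilon=0$.*

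The definition of efficiency permits polynomial dependence on $1/\delta$, but the algorithm of DKX achieves logarithmic dependence. The usual median argument recovers this. Run Algorithm 1 an odd number $r\ge\log_2(1/\delta)$ of times, each with failure probability $1/16$, and return the median. It violates (1) only if at least half of the runs do, which has probability at most $2^r16^{-r/2}\le\delta$.

The resulting algorithm makes $O(n^2k^3\alpha^{-2}\log(2/\delta))$ oracle calls, all at accuracy $\epsilon$. The KLM route makes only $O(nk\alpha^{-2}\log(2/\delta))$ calls, but its repaired sampler asks for accuracy $O(\epsilon/n)$.

## 5 Threshold DNFs

For threshold DNFs on directed trees, DKX construct a second sampler and prove two further lemmas about it. Theorem 1 needs only probabilities, which the sum-product algorithm (Pearl, 1988; Kschischang et al., 2001) supplies when run on generating functions. This also works on polytrees, a case that DKX left open.

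Let $P$ be the distribution of a subset of the nodes of a polytree Bayesian network with explicit conditional probability tables.

**PrefixProb Subroutine.** Fix a term $T$ with threshold $q$ and a prefix $u$. Let $W$ be the sum of the absolute values of the weights in $T$, and let $z$ be an indeterminate. In the table of each variable $y$, modify the entries with $y=b$ as follows:

- If $y=b$ contradicts $u$, set them to zero.
- Otherwise multiply them by $z^c$, where $c$ is the total weight of the literals of $T$ that $y=b$ satisfies.

Let $Q(z)$ be the product of the modified tables, summed over all assignments to the network. The coefficient of $z^s$ in $Q$ is the probability that $u$ holds and the satisfied weight is $s$. So $P(T\wedge u)$ is the sum of the coefficients with $s\ge q$.

To compute $Q$, join each variable to the tables that mention it. This graph is a forest, because contracting the edge between each variable and its own table gives the undirected polytree. While variables remain, apply one of two steps:

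- If some variable occurs in only one table, sum it out of that table.
- Otherwise the forest has a leaf that is a table in one variable. Multiply it into another table containing that variable.

Each step preserves $Q$, deletes a vertex of the forest, and enlarges no table. At the end, $Q$ is the product of the remaining entries. All exponents stay in $[-W,W]$, so the computation is exact and takes time polynomial in the input size and $W$.

Applying Theorem 1 with $\epsilon=0$ gives the following result, which contains Theorem 3 of DKX.

**Theorem 3.** *For a threshold DNF $F$ over a polytree distribution $P$, one can compute an estimate in $(1\pm\alpha)P(F)$ with probability at least $1-\delta$. The algorithm is efficient, with pseudo-polynomial dependence on the weights of $F$.*

## 6 Future Work

We chose the parameters of Algorithm 1 to keep the proof short. It would be useful to know whether a pruning algorithm can match the number of oracle calls of the KLM route while querying only at accuracy $\epsilon$. Our argument also relies on multiplicative guarantees, so it does not address the dense networks for which DKX obtain additive bounds.

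## Technical Appendix

Nothing in this appendix is used in the proofs above.

**The sequential sampler with an inexact oracle.** Given a partial assignment $C$, the DNF sampler of DKX sets the next variable $x$ to 1 with probability $\hat P(C\wedge x)/\hat P(C)$. The proof of their Lemma 1 treats the complementary probability as $\hat P(C\wedge\neg x)/\hat P(C)$. This requires the oracle's answers to be additive, which they need not be.

For example, let $x_1,x_2$ be independent, with $\Pr[x_1=1]=1/2$ and $\Pr[x_2=1]=1/(1+\epsilon)$ for some $\epsilon>0$. Let $T=x_1$, and let the oracle be exact except that it overestimates $P(x_1\wedge x_2)$ by the factor $1+\epsilon$. The sampler then always sets $x_2=1$. It never produces $(1,0)$, although the lemma assigns that outcome positive probability.

The standard repair normalizes by $\hat P(C\wedge x)+\hat P(C\wedge\neg x)$. Each step is then distorted by a factor of at most $(1+\epsilon)/(1-\epsilon)$, and one controls the product of these factors by querying at accuracy $O(\epsilon/n)$.

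**The Generalized KLM estimator.** Theorem 1 of DKX assumes a sampler for each term. Precisely, there are numbers $\hat P(v)\in(1\pm\epsilon)P(v)$, one for each assignment, and efficient procedures that

- compute $\hat P(T_i)\in(1\pm\epsilon)P(T_i)$;
- draw an assignment $v$ satisfying $T_i$ with probability $\hat P(v)/\hat P(T_i)$;
- test whether an assignment satisfies a term.

Put $D=\sum_i\hat P(T_i)$. If $D=0$ then $P(F)=0$, so assume $D>0$. A trial picks $T_i$ with probability $\hat P(T_i)/D$ and draws $v$ from it. The trial succeeds if $T_i$ is the first term that $v$ satisfies.

**Proposition 1 (Theorem 1 of DKX).** *Let $B$ be the number of successes in $L=\lceil 3k\alpha^{-2}\ln(2/\delta)\rceil$ independent trials. Then $DB/L$ is efficiently computable and satisfies (1) with probability at least $1-\delta$.*

*Proof.* Each trial uses one draw and at most $k$ tests, which gives efficiency. Let $G=\sum_{v\models F}\hat P(v)\in(1\pm\epsilon)P(F)$. The sampling probabilities sum to one, so $\hat P(T_i)=\sum_{v\models T_i}\hat P(v)\le G$, and hence $D\le kG$.

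Each $v$ satisfying $F$ produces a success through exactly one term, with probability $\hat P(v)/D$. Thus $B$ is binomial with mean $\mu=LG/D\ge3\alpha^{-2}\ln(2/\delta)$.

For $|s|\le1$, the power series gives $e^s-1-s\le(e-2)s^2\le 3s^2/4$. Therefore

$$
\mathrm E\big[e^{s(B-\mu)}\big]=e^{-s\mu}\Big(1+\frac{\mu}{L}(e^s-1)\Big)^L\le e^{3\mu s^2/4}.
$$

Markov's inequality with $s=\pm2\alpha/3$ bounds each of $\Pr[B>(1+\alpha)\mu]$ and $\Pr[B<(1-\alpha)\mu]$ by $e^{-\alpha^2\mu/3}\le\delta/2$. Outside these two events, $DB/L\in(1\pm\alpha)G$, which gives (1). □
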